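# Topological expansions of all orders for differential forms on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-material design problem with a tracking-type cost on a closed Riemannian manifold of dimension $n$. The state is a differential form of any degree and solves an equation of Hodge–Laplace or Maxwell type. We prove that an inclusion of size $\varepsilon$ changes the cost by $\varepsilon^n\Phi(\varepsilon,\varepsilon^n\log\varepsilon)$, where $\Phi$ is smooth and the logarithm is absent for odd $n$. The resulting expansion holds to all orders, uniformly over measurable inclusion shapes and arbitrarily large conductivities, and it converges for analytic data. We compute the topological derivative and the first curvature correction.

## 1 Introduction

The topological derivative is the leading coefficient in the change of a shape function when a small inclusion is created. The notion goes back to [12, 21]; see [4] for inclusions of a second material. Gangl and Sturm [13] computed it for a scalar reaction–diffusion equation on a closed hypersurface. Their theorem is of first order and gives no rate, and their formula contains no curvature term. They name differential forms and higher order expansions as open directions. This paper treats both.

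More is known in Euclidean domains. Ammari and Kang [1] expand the potential to high order in a constant background, and Bal and Pinaud [5] reach order $\varepsilon^{2n}$ in a variable isotropic one. Higher topological derivatives in elasticity are obtained in [7, 8]. For perturbations of the source term, [6] gives complete expansions of tracking costs for $n=2,3$, and [22] treats several inclusions. Convergent representations are the subject of the functional analytic approach [11]. At first order, [20] proves uniformity in the conductivity and [9, 10] allow measurable inclusions. First order results for curl–curl equations appear in [3, 14, 18]. We know of no earlier expansion to all orders for this problem on a curved manifold, nor of one that is uniform in both shape and contrast.

Let $(M,g)$ be a smooth, closed, oriented Riemannian manifold of dimension $n\ge1$. Fix $0\le k\le n$ and $\theta\in\{0,1\}$. For a $k$-form $u$ put
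$$
d_\theta u:=\begin{cases}du,&\theta=0,\\ (du,\,d{*u}),&\theta=1,\end{cases}\qquad Du:=(u,d_\theta u),\qquad X:=\{u: Du\in L_2(M)\}.
$$
We study the cost
$$
\mathcal J(\Omega):=\alpha_1\int_M|u-u_d|^2+\alpha_2\int_M|d_\theta(u-u_d)|^2, \tag{1.1}
$$
where $u\in X$ solves
$$
\int_M\beta_\Omega\, d_\theta u\cdot d_\theta v+\gamma_\Omega\, u\cdot v=\int_M f_\Omega\cdot v\qquad\text{for all }v\in X. \tag{1.2}
$$
Here $\alpha_i\ge0$ and $u_d\in X$. The triple $(\beta_\Omega,\gamma_\Omega,f_\Omega)$ equals $(\beta_1,\gamma_1,f_1)$ in the measurable set $\Omega$ and $(\beta_2,\gamma_2,f_2)$ outside it, with constants $\beta_i,\gamma_i>0$ and square integrable $k$-forms $f_i$. The choice $\theta=1$ gives the Hodge Laplacian, and $\theta=0$ gives operators of Maxwell type. For $k=0$ we obtain the problem of [13].

Our main result is Theorem 3.2. Its proof uses a volume integral equation, as in [8], and Hadamard's parametrix [15], [16, §17.4]. The idea of treating the logarithm as an independent variable comes from [11]. For the use of Helmholtz projections in volume integral equations at high contrast, compare [2]. Uniformity rests on one observation: in suitable variables the Green operator factors through a space of closed forms that depends neither on the metric nor on $\varepsilon$.

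**Structure of the paper.** Section 2 describes the Green operator at small scales. Section 3 proves the expansion, and Section 4 computes the curvature terms.

### Notation and definitions

We write $\delta$ for the codifferential, $\Delta=d\delta+\delta d\ge0$, and $\iota$ for the interior product. The Euclidean operators are $\delta_0$ and $\Delta_0$, and $E_0$ is the usual radial fundamental solution of $\Delta_0$. The unit ball of $\mathbf R^n$ is $B$. The $L_2$ product on $M$ is $(\cdot,\cdot)_M$ and the Euclidean one is $\langle\cdot,\cdot\rangle$. Both are extended bilinearly to complex values.

A *field* is a pair $Y=(Y',Y'')$ of the same type as $Du$. Its *components* are forms of degree $k$, $k+1$ and, if $\theta=1$, $n-k+1$. The matrices
$$C_i=\operatorname{diag}(\gamma_i,\beta_i),\qquad C_\Omega=\operatorname{diag}(\gamma_\Omega,\beta_\Omega),\qquad\alpha=\operatorname{diag}(\alpha_1,\alpha_2)$$
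act on fields. Brackets denote jumps: $[C]=C_1-C_2$, $[\beta]=\beta_1-\beta_2$, $[\gamma]=\gamma_1-\gamma_2$ and $[f]=(f_1-f_2,0)$.

On fields in $L_2(\mathbf R^n)$, let $\Pi$ be the componentwise orthogonal projection onto closed forms. Thus $\Pi F=d\delta_0(E_0*F)$ for compactly supported $F$. We make one exception: if $\theta=1$, we set $\Pi=0$ on the first component. Fields on subsets of $\mathbf R^n$ are extended by zero.

## 2 Preliminaries for differential forms on manifolds

Fix $q\in M\setminus\overline\Omega$ and $\beta_*>0$. The measurable shape $\omega\subset B$ and the conductivity $\beta_1\ge\beta_*$ may vary, and all other data are fixed. In Sections 2 and 3, constants $c$ do not depend on $\omega$, $\beta_1$ or $\varepsilon$.

We treat the smooth and analytic settings together. *Regular* means $C^\infty$ in the first setting and real analytic in the second, in which $g$ is analytic near $q$. A family indexed by $(\omega,\beta_1)$ is *uniformly regular* if each derivative is uniformly bounded on a fixed neighbourhood. In the analytic setting we require uniformly bounded holomorphic extensions to a fixed complex neighbourhood.

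### 2.1 Singular perturbation

We use oriented normal coordinates at $q$ and set $\omega_\varepsilon:=\exp_q(\varepsilon\omega)$. Forms are identified with their coefficient vectors. Locally $(Y,Z)_M=\int mY\cdot Z\,dx$, where the symmetric matrix $m(x)$ preserves degrees. The expansion $g_{ij}=\delta_{ij}-\frac13R_{iajb}x^ax^b+O(|x|^3)$ gives $m=I+m_2+O(|x|^3)$, with
$$
m_2(x)\xi\cdot\xi=\tfrac13R_{iajb}x^ax^b\,\iota_i\xi\cdot\iota_j\xi-\tfrac16\operatorname{Ric}(x,x)|\xi|^2. \tag{2.1}
$$
In particular $|\omega_\varepsilon|=\varepsilon^n|\omega|(1+O(\varepsilon^2))$.

Let $(S_\varepsilon Y)(x):=Y(\varepsilon x)$. A subscript $\varepsilon$ on $m$, $*$ or a differential operator refers to the metric $g_{ij}(\varepsilon x)$. Then
$$
S_\varepsilon d=\varepsilon^{-1}dS_\varepsilon,\quad S_\varepsilon\delta=\varepsilon^{-1}\delta_\varepsilon S_\varepsilon,\quad S_\varepsilon*=*_\varepsilon S_\varepsilon,\quad\delta_\varepsilon=m_\varepsilon^{-1}\delta_0m_\varepsilon. \tag{2.2}
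$$
For a field $F\in L_2(B)$, let $\hat F$ be the field on $M$ that is supported in $\exp_q(\varepsilon \overline B)$ and satisfies $S_\varepsilon\hat F=m_\varepsilon^{-1}F$. This choice removes the metric from the pairing:
$$
(\hat F,Y)_M=\varepsilon^n\langle F,S_\varepsilon Y\rangle. \tag{2.3}
$$

**Definition 2.1.** For small $t\in\mathbf C$ and a field $Y\in L_2(M)$, put $\Gamma^tY:=Dw$, where $w\in X$ solves
$$((C_\Omega+t\alpha)Dw,Dv)_M=(Y,Dv)_M\qquad\text{for all }v\in X.$$
The rescaled Green operator is $\Gamma_\varepsilon^tF:=(S_\varepsilon\Gamma^t\hat F)|_B$. We omit the superscript when $t=0$.

These operators are symmetric. By the Lax–Milgram lemma, $\Gamma^t$ is holomorphic and uniformly bounded on a disc independent of $\beta_1$. Differentiating the equation gives
$$
\partial_t\Gamma^t|_{t=0}=-\Gamma\alpha\Gamma. \tag{2.4}
$$

### 2.2 The Green operator near $q$

Put $\beta=\beta_2+t\alpha_2$, $\gamma=\gamma_2+t\alpha_1$, $\lambda=\gamma/\beta$ and $L=\Delta+\lambda$. A kernel $G$ is a double form acting by $Y\mapsto\int G(\cdot,y)m(y)Y(y)\,dy$. Differential operators act on its first variable unless indicated otherwise. We write $r=r(x,y)$ for the Riemannian distance.

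We use interior elliptic regularity in the following form; see [19] for the analytic case. Consider a system whose principal part is a Laplacian and whose coefficients and right hand side are regular. Its distributional solutions are regular, with interior bounds that depend on the solution only through a negative Sobolev norm. If the solution is holomorphic in a parameter, the conclusion holds jointly in that parameter, because the Laplacian in the parameter can be added to the operator.

The first lemma is Hadamard's. We include a proof because we need joint regularity.

**Lemma 2.2.** Near $(q,q)$ the kernel of $L^{-1}$ is
$$G=Ur^{2-n}+V\log r+W,$$
where $U,V,W$ are regular in $(x,y,t)$, and $V=0$ for odd $n$.

*Proof.* Define $E_j=r^{2j+2-n}(e_j+\tilde e_j\log r)$ from $E_0$ by $E_j'=-\frac r2E_{j-1}$, with $e_j=0$ if $2j+2=n$. Then $\tilde e_j=0$ unless $n$ is even and $2j+2\ge n$. The recursion also gives
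$$|e_j|+|\tilde e_j|\le c^{j+1}/j!,\qquad\Delta_0E_j=jE_{j-1}+\tfrac12\tilde e_{j-1}r^{2j-n}\quad(j\ge1).$$
Let $\vartheta(\cdot,y)$ be the Jacobian of $\exp_y$, and let $a_0(x,y)$ be $\vartheta^{-1/2}$ times parallel transport from $y$ to $x$. For $x=\exp_yv$ put
$$a_j(x,y):=-a_0(x,y)\int_0^1s^{j-1}(a_0^{-1}La_{j-1})(\exp_y(sv),y)\,ds.$$
With $a_{-1}=0$, these kernels satisfy $(r\nabla_r+\frac r2\partial_r\log\vartheta+j)a_j=-La_{j-1}$. For radial $E$ the Weitzenböck formula gives
$$L(aE)=(La)E+a\Delta_0E-r^{-1}E'\,(2r\nabla_r+r\partial_r\log\vartheta)a.$$
Hence, writing $\mathrm{Id}$ for the kernel of the identity,
$$
L\sum_{j=0}^Na_jE_j=\mathrm{Id}+(La_N)E_N+\frac12\sum_{j=1}^N\tilde e_{j-1}r^{2j-n}a_j. \tag{2.5}
$$
The last sum contains only even nonnegative powers of $r$. We take
$$
U\sim\sum_je_ja_jr^{2j},\qquad V\sim\sum_j\tilde e_ja_jr^{2j+2-n}. \tag{2.6}
$$
In the smooth setting these series are summed asymptotically at the diagonal by Borel's lemma.

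In the analytic setting, all $a_j$ are holomorphic on one complex ball $|v|\le\rho$, for $(y,t)$ in a fixed complex neighbourhood. By Cauchy's estimate, passing from $a_{j-1}$ to $a_j$ while reducing the radius by $\rho/(2N)$ multiplies the supremum by at most $cN^2/j$. Thus $|a_N|\le c^{N+1}N!$ for $|v|\le\rho/2$. So the series in (2.5) and (2.6) converge near the diagonal, and $(La_N)E_N\to0$.

In both settings $H:=Ur^{2-n}+V\log r$ satisfies $LH=\mathrm{Id}+H_1$ with a regular kernel $H_1$. Off the diagonal $(L_x+L_y)G=0$, so $G$ is regular there. Put $W=G-H$ and fix a small ball $O$ around $q$. For $y$ near $q$, the form $W(\cdot,y)$ solves $LW=-H_1$ in $O$, with boundary values that are regular in $(y,t)$. This Dirichlet problem is uniquely solvable. Hence $(y,t)\mapsto W(\cdot,y)\in H^j(O)$ is regular for every $j$, and $W$ is smooth. In the analytic setting this map extends holomorphically, so elliptic regularity with parameters shows that $W$ is analytic. ∎

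**Lemma 2.3.** Define $\mathcal A=\mathcal A_0+\mathcal A_1+\mathcal A_2$ by
$$
\mathcal A_0Y=\frac{(Y',0)}\beta,\qquad\mathcal A_1Y=\frac{(d_\theta^*Y'',\,d_\theta Y')}{\beta},\qquad\mathcal A_2Y=\Big(\frac{1-\theta}\gamma\,d\delta Y',\ \frac1\beta\,d\delta Y''\Big),
$$
where $d_\theta^*$ is the formal adjoint of $d_\theta$. Then the kernel $N$ of $\Gamma^t-\mathcal AL^{-1}$ is uniformly regular near $(x,y,t)=(q,q,0)$.

*Proof.* We first show that $\mathcal AL^{-1}$ is the Green operator for $\Omega=\emptyset$. In that case the equation for $w$ is
$$(\beta d_\theta^*d_\theta+\gamma)w=Y'+d_\theta^*Y''.$$
For $\theta=1$ the operator on the left is $\beta L$. For $\theta=0$ we use
$$
(I+\lambda^{-1}d\delta)(\delta d+\lambda)=L. \tag{2.7}
$$
Since $L$ commutes with $d$, $\delta$ and $*$, in both cases
$$w=\beta^{-1}(L^{-1}Y'+d_\theta^*L^{-1}Y'')+(1-\theta)\gamma^{-1}d\delta L^{-1}Y'.$$
Moreover $d_\theta d_\theta^*=d\delta$ componentwise, because $d{*\delta}=0$. Therefore $Dw=\mathcal AL^{-1}Y$.

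For general $\Omega$ it follows that $(\Gamma^t-\mathcal AL^{-1})Y=D\tilde w$, where $\tilde w$ solves the homogeneous equation in $M\setminus\overline\Omega$. There $L\tilde w=0$, by (2.7) if $\theta=0$, and hence $LD\tilde w=0$. Thus $L_xN=0$ near $(q,q)$, and $L_yN=0$ by symmetry. The kernel of a uniformly bounded operator on $L_2(M)$ is uniformly bounded in $H^{-n}(M\times M)$. Elliptic regularity finishes the proof. ∎

Let $P$ be the Euclidean orthogonal projection onto
$$\mathcal Z:=\{Y\in L_2(B):\ dY''=0\text{ in }B\}.$$

**Proposition 2.4.** There are uniformly regular families $A(\varepsilon,t)$ and $\tilde A(\varepsilon,t)$ of bounded operators on $L_2(B)$, defined near $(0,0)$, such that
$$\Gamma_\varepsilon^t=A(\varepsilon,t)+\varepsilon^n\log\varepsilon\;\tilde A(\varepsilon,t)\qquad\text{for small }\varepsilon>0.$$
They satisfy $A=PAP$, $\tilde A=P\tilde AP$ and $A(0,t)F=(C_2+t\alpha)^{-1}(\Pi F)|_B$. For odd $n$, $\tilde A=0$.

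*Proof.* The function $r_\varepsilon^2(x,y):=\varepsilon^{-2}r^2(\varepsilon x,\varepsilon y)$ is regular across $\varepsilon=0$, where it equals $|x-y|^2$. For $F\in L_2(B)$ put
$$
v_\varepsilon(x):=\int_B\big(U(\varepsilon x,\varepsilon y)\,r_\varepsilon^{2-n}+\varepsilon^{n-2}V(\varepsilon x,\varepsilon y)\log r_\varepsilon\big)F(y)\,dy. \tag{2.8}
$$
Lemma 2.2 gives
$$
S_\varepsilon L^{-1}\hat F=\varepsilon^2v_\varepsilon+\varepsilon^n\int_B(V\log\varepsilon+W)(\varepsilon x,\varepsilon y)F(y)\,dy. \tag{2.9}
$$
Thus $v_\varepsilon\in H^2(2B)$, and by (2.2)
$$
(\Delta_\varepsilon+\varepsilon^2\lambda)v_\varepsilon=m_\varepsilon^{-1}F-\varepsilon^n\int_B(\log\varepsilon\,LV+LW)(\varepsilon x,\varepsilon y)F(y)\,dy. \tag{2.10}
$$
For $x\in\partial(2B)$ and $y\in B$, the function $r_\varepsilon$ is bounded away from zero. So the map from $F$ to the boundary values of $v_\varepsilon$ is regular in $(\varepsilon,t)$. The operators
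$$H^2(2B)\to L_2(2B)\times H^{3/2}(\partial(2B)),\qquad v\mapsto\big((\Delta_\varepsilon+\varepsilon^2\lambda)v,\ v|_{\partial(2B)}\big)$$
also form a regular family, which is invertible at $\varepsilon=0$. Consequently
$$v_\varepsilon=\big(R(\varepsilon,t)+\varepsilon^n\log\varepsilon\,\tilde R(\varepsilon,t)\big)F$$
with regular families $R,\tilde R:L_2(B)\to H^2(2B)$. Here $\tilde R=0$ for odd $n$. Also $R(0,t)F=E_0*F$, since both sides solve the same Dirichlet problem.

Lemma 2.3 and (2.9) now give
$$
\Gamma_\varepsilon^tF=(\mathcal A_{2,\varepsilon}+\varepsilon\mathcal A_{1,\varepsilon}+\varepsilon^2\mathcal A_0)v_\varepsilon+\varepsilon^n\int_B(\log\varepsilon\,\mathcal AV+\mathcal AW+N)(\varepsilon x,\varepsilon y)F(y)\,dy. \tag{2.11}
$$
This has the asserted form and the asserted value at $\varepsilon=0$. Only $N$ depends on $\beta_1$, so the regularity is uniform.

Finally, the range of $\Gamma_\varepsilon^t$ lies in $\mathcal Z$, because $dd_\theta=0$. By symmetry $\Gamma_\varepsilon^t=P\Gamma_\varepsilon^tP$. We may therefore replace $A$ and $\tilde A$ by $PAP$ and $P\tilde AP$. This does not change $A(0,t)=\lim_{\varepsilon\searrow0}\Gamma^t_\varepsilon$. ∎

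## 3 Derivation of the topological expansion

Let $u_0$ and $u_\varepsilon$ be the states for $\Omega$ and $\Omega\cup\omega_\varepsilon$. The adjoint state $p_0\in X$ is defined by
$$
(C_\Omega Dp_0,Dv)_M=-2(\alpha D(u_0-u_d),Dv)_M\qquad\text{for all }v\in X. \tag{3.1}
$$

**Definition 3.1.** We put $\mathcal E(\varepsilon):=\mathcal J(\Omega\cup\omega_\varepsilon)-\mathcal J(\Omega)$. The topological derivative is $d\mathcal J(\Omega)(q):=\lim_{\varepsilon\searrow0}\mathcal E(\varepsilon)/|\omega_\varepsilon|$.

Interior points of $\Omega$ are covered by exchanging the two materials.

**Theorem 3.2.** Let $q\in M\setminus\overline\Omega$ and $\beta_*>0$, and let $f_1,f_2,u_d$ be smooth near $q$. There are positive constants $\rho,\varepsilon_0,c_0,c_1,\dots$ such that the following holds for every measurable $\omega\subset B$ with $|\omega|>0$ and every $\beta_1\ge\beta_*$. Put $\mu:=\min\{1,\beta_1|\omega|\}$.

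(a) There is $\Phi\in C^\infty([-\rho,\rho]^2)$, with derivatives of order $j$ bounded by $c_j\mu$, such that
$$
\mathcal E(\varepsilon)=\varepsilon^n\,\Phi(\varepsilon,\varepsilon^n\log\varepsilon)\qquad\text{for }0<\varepsilon<\varepsilon_0. \tag{3.2}
$$
For odd $n$, $\Phi$ does not depend on its second argument. In particular, the Taylor coefficients $\Phi_{ij}$ of $\Phi$ at the origin satisfy, for every $N$,
$$
\Big|\mathcal E(\varepsilon)-\sum_{i+nj<N}\Phi_{ij}\,\varepsilon^{n+i+nj}(\log\varepsilon)^j\Big|\le c_N\,\mu\,\varepsilon^{n+N}|\log\varepsilon|^{\lfloor N/n\rfloor}. \tag{3.3}
$$

(b) If $g,f_1,f_2,u_d$ are real analytic near $q$, then $\Phi$ is holomorphic and bounded by $c_0\mu$ on the bidisc of radius $\rho$. The full series in (3.3) then converges absolutely to $\mathcal E(\varepsilon)$ for $0<\varepsilon<\varepsilon_0$.

(c) Let $z:=[C]Du_0(q)-[f](q)$ and $C_\omega:=C_2+\chi_\omega[C]$. Let $K\in\operatorname{ran}\Pi$ be the unique solution of
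$$
\int_{\mathbf R^n}C_\omega K\cdot Y=-\int_\omega z\cdot Y\qquad\text{for all }Y\in\operatorname{ran}\Pi. \tag{3.4}
$$
Then
$$
d\mathcal J(\Omega)(q)=z\cdot Dp_0(q)+\frac1{|\omega|}\Big(\int_\omega[C]K\cdot Dp_0(q)+\int_{\mathbf R^n}\alpha K\cdot K\Big). \tag{3.5}
$$
For this part, smoothness of $u_d$ may be replaced by continuity of $Dp_0$ at $q$.

**Remark 3.3.** For $k=0$, part (c) contains [13, Theorem 3.1]. Indeed, $K''$ is then the gradient of the state corrector of that paper. Testing its two corrector equations with each other's solutions turns its formula into (3.5).

**Remark 3.4.** The bound $\beta_1\ge\beta_*$ cannot be dropped. Take $k=0$, $\Omega=\emptyset$, $\omega=B$, $f_1=\gamma_1$, $f_2=u_d=0$ and $\alpha_2>0$. Then $u_\varepsilon$ minimises $\int_M\beta_{\omega_\varepsilon}|du|^2+\gamma_{\omega_\varepsilon}|u-\chi_{\omega_\varepsilon}|^2$. Competitors in $C_c^\infty(\omega_\varepsilon)$ show that $u_\varepsilon\to\chi_{\omega_\varepsilon}$ in $L_2$ as $\beta_1\to0$. Since $\chi_{\omega_\varepsilon}\notin H^1(M)$, we get $\mathcal E(\varepsilon)\to\infty$ for each fixed small $\varepsilon$.

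### 3.1 Variation of the state

**Lemma 3.5.** Define $F_\varepsilon\in L_2(\omega)$ by $\hat F_\varepsilon=\chi_{\omega_\varepsilon}([C]Du_\varepsilon-[f])$, and put $z_\varepsilon:=S_\varepsilon([C]Du_0-[f])$. Then
$$
m_\varepsilon^{-1}F_\varepsilon+[C]\Gamma_\varepsilon F_\varepsilon=z_\varepsilon\quad\text{in }\omega, \tag{3.6}
$$
and
$$
\varepsilon^{-n}\mathcal E(\varepsilon)=\langle F_\varepsilon,S_\varepsilon Dp_0\rangle-\big\langle\partial_t\Gamma_\varepsilon^t|_{t=0}F_\varepsilon,F_\varepsilon\big\rangle. \tag{3.7}
$$

*Proof.* The difference $w=u_\varepsilon-u_0$ satisfies $(C_\Omega Dw,Dv)_M=-(\hat F_\varepsilon,Dv)_M$ for all $v\in X$. So $Dw=-\Gamma\hat F_\varepsilon$. Inserting this into the definition of $F_\varepsilon$ gives (3.6). By (3.1),
$$\mathcal E(\varepsilon)=-(C_\Omega Dp_0,Dw)_M+(\alpha Dw,Dw)_M=(\hat F_\varepsilon,Dp_0)_M+(\Gamma\alpha\Gamma\hat F_\varepsilon,\hat F_\varepsilon)_M.$$
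Now use (2.3) and (2.4). ∎

### 3.2 Uniform solvability

Put $\tau:=\beta_2/\beta_1\in(0,\beta_2/\beta_*]$ and $\Theta:=\operatorname{diag}(1,\tau)$. Let $\mathcal H$ be $L_2(\omega)$ with the Hilbert norm
$$\|F\|_{\mathcal H}^2:=\|PF\|_{L_2(B)}^2+\tau\|F''\|_{L_2(\omega)}^2.$$
We replace $\varepsilon^n\log\varepsilon$ in (3.6) by an independent variable $s$ and multiply by $\Theta$. This leads to the bilinear form
$$b_{\varepsilon,s}(F,\tilde F):=\langle\Theta m_\varepsilon^{-1}F,\tilde F\rangle+\big\langle\Theta[C](A+s\tilde A)(\varepsilon,0)F,\tilde F\big\rangle.$$

**Lemma 3.6.** The forms $b_{\varepsilon,s}$ are a uniformly regular family of bounded forms on $\mathcal H$, and $b_{0,0}$ is uniformly coercive. Moreover,
$$
|\langle F,Y\rangle|\le c\,\mu^{1/2}\|F\|_{\mathcal H}\|Y\|_{L_\infty(B)}\qquad\text{for }Y\in\mathcal Z\cap L_\infty(B). \tag{3.8}
$$

*Proof.* The matrix $\Theta[C]=\operatorname{diag}([\gamma],\beta_2(1-\tau))$ is uniformly bounded and commutes with $P$. Since $A=PAP$ and $\tilde A=P\tilde AP$, the second term of $b_{\varepsilon,s}$ involves only $PF$ and $P\tilde F$. The first term is controlled by the norms of $\Theta^{1/2}F$ and $\Theta^{1/2}\tilde F$, and $\|\Theta^{1/2}F\|\le\|F\|_{\mathcal H}$. Uniform regularity therefore follows from Proposition 2.4.

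Let $Y\in L_2(B)$ be a closed form of positive degree. By the $L_2$ Poincaré lemma [17], $Y=dv$ with $\|v\|_{H^1(B)}\le c\|Y\|$. Extending $v$ to $H^1(\mathbf R^n)$ gives a closed extension $\tilde Y$ of $Y$ with $\|\tilde Y\|\le c\|Y\|$. Apply this to the components of $Y=(PF)''$. Since $\|Y\|^2=\langle F'',\tilde Y\rangle=\langle\Pi F'',\tilde Y\rangle$, we obtain
$$
\|(PF)''\|_{L_2(B)}\le c\|\Pi F''\|_{L_2(\mathbf R^n)}. \tag{3.9}
$$
With norms taken over $\mathbf R^n$,
$$
\begin{aligned}
b_{0,0}(F,F)&=\|(I-\Pi)F'\|^2+\frac{\gamma_1}{\gamma_2}\|\Pi F'\|^2+\tau\|(I-\Pi)F''\|^2+\|\Pi F''\|^2\\
&\ge\min\Big\{1,\frac{\gamma_1}{\gamma_2}\Big\}\|F'\|^2+\frac{\tau\|F''\|^2+\|\Pi F''\|^2}{1+\tau}.
\end{aligned}
$$
Together with (3.9), this proves coercivity.

For (3.8), we have both $|\langle F,Y\rangle|=|\langle PF,Y\rangle|\le c\|F\|_{\mathcal H}\|Y\|_\infty$ and
$$|\langle F,Y\rangle|\le|\omega|^{1/2}\|F\|\,\|Y\|_\infty\le c(\beta_1|\omega|)^{1/2}\|F\|_{\mathcal H}\|Y\|_\infty.$$
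Take the smaller bound. ∎

### 3.3 Topological expansion

*Proof of Theorem 3.2.* The states $u_0$ and $p_0$ are bounded in $X$ uniformly for $\beta_1\ge\beta_*$. Near $q$, the form $Lu_0$ is a fixed differential expression in $f_2$, and $Lp_0$ is one in $u_0-u_d$. For $\theta=0$ this uses (2.7). Hence $u_0$, and then $p_0$, are uniformly regular near $q$.

It follows that $\varepsilon\mapsto\Theta z_\varepsilon$ and $\varepsilon\mapsto S_\varepsilon Dp_0$ are uniformly regular with values in $\mathcal Z\cap L_\infty(B)$. By (3.8), after division by $\mu^{1/2}$ they are uniformly regular with values in the dual of $\mathcal H$.

By Lemma 3.6 and a Neumann series, the problem
$$
b_{\varepsilon,s}(F,\tilde F)=\langle\Theta z_\varepsilon,\tilde F\rangle\qquad\text{for all }\tilde F\in\mathcal H \tag{3.10}
$$
has a unique solution $F=F(\varepsilon,s)$ for $(\varepsilon,s)$ in a fixed neighbourhood of the origin. The family $\mu^{-1/2}F$ is uniformly regular in $\mathcal H$. Define
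$$
\Phi(\varepsilon,s):=\langle F,S_\varepsilon Dp_0\rangle-\big\langle(\partial_tA+s\,\partial_t\tilde A)(\varepsilon,0)PF,PF\big\rangle. \tag{3.11}
$$
Then $\mu^{-1}\Phi$ is uniformly regular. It is independent of $s$ for odd $n$, since $\tilde A=0$ in that case. Uniqueness and (3.6) give $F_\varepsilon=F(\varepsilon,\varepsilon^n\log\varepsilon)$, so (3.7) becomes (3.2). Taylor's formula gives (3.3). This proves (a), and in the analytic setting it proves (b).

For (c), let $F_0=F(0,0)$ and $K=-C_2^{-1}\Pi F_0$. Equation (3.10) says that $F_0=\chi_\omega(z+[C]K)$. Pairing with $Y\in\operatorname{ran}\Pi$ yields (3.4), which is uniquely solvable by the Lax–Milgram lemma. Since $\partial_tA(0,0)=-\alpha C_2^{-2}\Pi$, the right hand side of (3.7) tends to
$$\langle F_0,Dp_0(q)\rangle+\int_{\mathbf R^n}\alpha K\cdot K.$$
The field $F_\varepsilon$ does not depend on $u_d$, so this limit needs only the continuity of $Dp_0$ at $q$. As $\varepsilon^{-n}|\omega_\varepsilon|\to|\omega|$, formula (3.5) follows. ∎

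### 3.4 Explicit determination of $K$

Let $\omega=B$. The gradient of $E_0*\chi_B$ is $-x/n$ in $B$ and $-x/(n|x|^n)$ outside. Hence, for a constant $\ell$-form $\eta$ and $\nu=x/|x|$,
$$
d\delta_0(E_0*\chi_B\eta)=\begin{cases}\frac\ell n\eta,&|x|<1,\\[2pt] |x|^{-n}\big(\frac\ell n\eta-\nu\wedge\iota_\nu\eta\big),&|x|>1.\end{cases} \tag{3.12}
$$
For a component of degree $\ell$, write $(\kappa_1,\kappa_2,\bar\alpha)=(\gamma_1,\gamma_2,\alpha_1)$ if it is the first one, and $(\kappa_1,\kappa_2,\bar\alpha)=(\beta_1,\beta_2,\alpha_2)$ otherwise. Put $\sigma:=\ell\kappa_1+(n-\ell)\kappa_2$. By (3.12), this component of $F_0$ is the constant $n\kappa_2z/\sigma$, which determines $K$. Using $\|\Pi F_0\|^2=\langle\Pi F_0,F_0\rangle$, we obtain the following.

**Corollary 3.7.** For geodesic balls,
$$d\mathcal J(\Omega)(q)=\sum_{\text{components}}\Big(\frac{n\kappa_2}{\sigma}\,z\cdot Dp_0(q)+\frac{n\ell\bar\alpha}{\sigma^2}|z|^2\Big),$$
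where each summand involves only the respective components of $z$ and $Dp_0(q)$. If $\theta=1$, then $\ell$ is replaced by $0$ in the first component.

## 4 Curvature terms

We now fix $\omega$ and $\beta_1$, and assume first that $[C]$ is invertible. On $L_2(\omega)$ consider the symmetric operator $\mathcal M_\varepsilon^t:=[C]^{-1}m_\varepsilon^{-1}+\chi_\omega\Gamma_\varepsilon^t$. By Lemma 3.6 it is invertible for small $\varepsilon$ and $t$. For fields that are smooth near $q$, define the symmetric form
$$\mathcal T_\varepsilon^t(Y,Z):=\big\langle(\mathcal M_\varepsilon^t)^{-1}\chi_\omega S_\varepsilon Y,\,S_\varepsilon Z\big\rangle.$$
With $Y^*:=Du_0-[C]^{-1}[f]$, Lemma 3.5 reads
$$
\varepsilon^{-n}\mathcal E(\varepsilon)=\mathcal T_\varepsilon(Y^*,Dp_0)+\partial_t\mathcal T_\varepsilon^t(Y^*,Y^*)\big|_{t=0}. \tag{4.1}
$$
The parameter $t$ replaces $C_i$ by $C_i+t\alpha$ in both materials, with $Y^*$ held fixed. By Proposition 2.4, $\mathcal T_\varepsilon^t$ is a smooth function of $(\varepsilon,\varepsilon^n\log\varepsilon,t)$, so its expansion may be differentiated in $t$. By polarisation, it therefore suffices to expand $\mathcal T_\varepsilon(Y,Y)$.

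If $[C]$ is singular, the coefficients of $\mathcal E$ are obtained as limits. Indeed, those of (3.11) are continuous in $[C]$ when it is regarded as a free parameter in (3.10).

### 4.1 Forms in dimension $n\ge3$

Write $S_\varepsilon Y=Y_0+\varepsilon Y_1+\varepsilon^2Y_2+O(\varepsilon^3)$. Using the Euclidean versions of the operators $\mathcal A_j$, put
$$\Gamma^{(1)}F:=\mathcal A_1(E_0*F),\qquad\Gamma^{(2)}F:=\mathcal A_0(E_0*F)-\lambda\mathcal A_2(E_1*F).$$
Further let $\mathcal M_0=[C]^{-1}+\chi_\omega C_2^{-1}\Pi$, and in this section set
$$F_0:=\mathcal M_0^{-1}\chi_\omega Y_0,\qquad\varrho:=\chi_\omega(Y_1-\Gamma^{(1)}F_0).$$
We denote the scalar curvature by $\mathrm{Sc}$. For a form $\eta$ we put
$$\operatorname{Ric}(\eta):=\operatorname{Ric}_{ij}\,\iota_i\eta\cdot\iota_j\eta,\qquad\operatorname{Rm}(\eta):=R_{iajb}\,\iota_i\iota_a\eta\cdot\iota_j\iota_b\eta.$$

**Theorem 4.1.** For $n\ge3$,
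$$\mathcal T_\varepsilon(Y,Y)=\langle F_0,Y_0\rangle+\varepsilon\langle F_0,Y_1+\varrho\rangle+\varepsilon^2\Big(\langle F_0,2Y_2-\Gamma^{(2)}F_0\rangle+\langle\mathcal M_0^{-1}\varrho,\varrho\rangle+\mathcal K\Big)+O(\varepsilon^3),$$
with the curvature term
$$
\mathcal K=\int_\omega[C]^{-1}m_2F_0\cdot F_0+\int_{\mathbf R^n}C_2^{-1}m_2\,\Pi F_0\cdot\Pi F_0. \tag{4.2}
$$
If $\omega=B$, a component $\xi$ of $Y(q)$ of degree $\ell$ contributes
$$
\frac{|B|}{6(n+2)}\left(\frac{2\operatorname{Ric}(\eta)-\mathrm{Sc}\,|\eta|^2}{\kappa_1-\kappa_2}+\frac{2(n\ell-2n+4\ell)\operatorname{Ric}(\eta)+3(n-2\ell)\operatorname{Rm}(\eta)-n\ell\,\mathrm{Sc}\,|\eta|^2}{n(n-2)\kappa_2}\right) \tag{4.3}
$$
to $\mathcal K$, where $\eta=n\kappa_2(\kappa_1-\kappa_2)\xi/\sigma$. If $\theta=1$, then for the first component $\eta=[\gamma]\xi$ and the second fraction is omitted.

*Proof.* Put $\varrho_\varepsilon:=\chi_\omega S_\varepsilon Y-\mathcal M_\varepsilon F_0$. Symmetry gives the identity
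$$
\mathcal T_\varepsilon(Y,Y)=2\langle F_0,S_\varepsilon Y\rangle-\langle\mathcal M_\varepsilon F_0,F_0\rangle+\langle\mathcal M_\varepsilon^{-1}\varrho_\varepsilon,\varrho_\varepsilon\rangle. \tag{4.4}
$$
We thus need $\Gamma_\varepsilon$ to first order and its quadratic form to second order.

The proof of Proposition 2.4 works with any larger ball in place of $2B$. In normal coordinates, $g_{ij}(\varepsilon x)$, $a_0(\varepsilon x,\varepsilon y)$ and $r_\varepsilon^2$ have no term linear in $\varepsilon$. By (2.6), neither has the kernel in (2.8). Hence
$$v_\varepsilon=v_0+\varepsilon^2v_2+O(\varepsilon^3)\quad\text{in }H^2_{\rm loc}(\mathbf R^n),\qquad v_0=E_0*F.$$
By (2.11), the linear term of $\Gamma_\varepsilon$ is $\Gamma^{(1)}$, and so $\varrho_\varepsilon=\varepsilon\varrho+O(\varepsilon^2)$.

For $|x|>1$, the kernel representing $v_2$ is the coefficient of $\varepsilon^2$ in (2.8). It is smooth off the diagonal and homogeneous of degree $4-n$ in $(x,y)$, apart from a constant multiple of $\log|x-y|$ when $n=4$. For a component $F$ on which $\mathcal A_2$ acts, define $Q$ by
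$$d\delta_\varepsilon v_\varepsilon=\Pi F+\varepsilon^2\big(Q-\lambda\,d\delta_0(E_1*F)\big)+O(\varepsilon^3).$$
Then $dQ=0$, and homogeneity gives $Q=O(|x|^{2-n})$ at infinity. Apply $\delta_0m_\varepsilon$ to (2.10) and compare the coefficients of $\varepsilon^2$. Since $\delta_0m_\varepsilon\delta_\varepsilon=0$ and $\delta_0d\delta_0(E_1*F)=\delta_0v_0$, we find
$$\delta_0(Q+m_2\Pi F)=0.$$

Let $\chi_R$ be a cut-off that equals $1$ on $RB$, vanishes outside $2RB$ and has gradient $O(1/R)$. Test the last equation with $\chi_R\delta_0v_0$, and test $dQ=0$ with $\chi_Rdv_0$. Since $\nabla v_0=O(|x|^{1-n})$, the terms containing $\nabla\chi_R$ are $O(R^{2-n})$ and vanish as $R\to\infty$. As $F=\Pi F+\delta_0dv_0$, we obtain
$$\langle Q,F\rangle=\int_{\mathbf R^n}Q\cdot\Pi F=-\int_{\mathbf R^n}m_2\Pi F\cdot\Pi F.$$
The coefficient of $\varepsilon^2$ in $\langle\Gamma_\varepsilon F,F\rangle$ is therefore $\langle\Gamma^{(2)}F,F\rangle-\int C_2^{-1}m_2\Pi F\cdot\Pi F$. Inserting this and $m_\varepsilon^{-1}=I-\varepsilon^2m_2+O(\varepsilon^3)$ into (4.4) proves the expansion.

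Now let $\omega=B$. By (3.12), the component of $F_0$ is $\chi_B\eta$. The matrix $m_2(\nu)$ commutes with $\iota_\nu$ and $\nu\wedge$, because $R_{iajb}\nu^a\nu^j\nu^b=0$. Thus $m_2\Pi F_0\cdot\Pi F_0$ equals $\frac{\ell^2}{n^2}|x|^2m_2(\nu)\eta\cdot\eta$ in $B$, and outside $B$ it equals
$$|x|^{2-2n}\Big(\frac{\ell^2}{n^2}\,m_2(\nu)\eta\cdot\eta+\frac{n-2\ell}{n}\,m_2(\nu)\iota_\nu\eta\cdot\iota_\nu\eta\Big).$$
The spherical mean of $\nu^a\nu^b\nu^c\nu^e$ is $(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})/(n(n+2))$. The first Bianchi identity gives $R_{iajb}\,\iota_i\iota_b\eta\cdot\iota_j\iota_a\eta=\frac12\operatorname{Rm}(\eta)$. By (2.1), the means of $m_2(\nu)\eta\cdot\eta$ and $m_2(\nu)\iota_\nu\eta\cdot\iota_\nu\eta$ are therefore
$$\frac{2\operatorname{Ric}(\eta)-\mathrm{Sc}\,|\eta|^2}{6n}\qquad\text{and}\qquad\frac{2(\ell-2)\operatorname{Ric}(\eta)+3\operatorname{Rm}(\eta)-\ell\,\mathrm{Sc}\,|\eta|^2}{6n(n+2)}.$$
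Radial integration gives (4.3). ∎

**Remark 4.2.** On a Ricci-flat manifold only the term $(n-2\ell)\operatorname{Rm}(\eta)$ remains in (4.3). So at this order the Weyl tensor enters for forms of higher degree, although it does not enter the scalar problem.

### 4.2 The scalar problem, including surfaces

Let $k=0$ and let $f_1,f_2$ be constant, as in [13]. Then $Y^*=D(u_0-(f_1-f_2)/[\gamma])$, so only fields $Y=Dw$ occur in (4.1). For a smooth function $w$, let $\mathring\nabla^2w$ be its trace-free Hessian. With all quantities evaluated at $q$, put
$$\varphi:=[\gamma]w,\qquad\zeta:=\frac{n\beta_2}{\beta_1+(n-1)\beta_2}\nabla w,\qquad\eta:=[\beta]\zeta.$$
For $n=2$, let $\mathcal G$ be the Green function of (1.2) and define its regular part
$$h:=\mathcal G+\frac1{2\pi\beta_2}\Big(1+\frac{\lambda r^2}4\Big)\log r,\qquad\lambda=\gamma_2/\beta_2.$$

**Theorem 4.3.** Let $k=0$, $n\ge2$ and $\omega=B$. Then
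$$\frac{\mathcal T_\varepsilon(Dw,Dw)}{|B|}=\varphi w+\eta\cdot\nabla w+\varepsilon^2\Big(\frac{\mathcal S}{n+2}-\mathcal N\Big)+O(\varepsilon^3|\log\varepsilon|),$$
where
$$
\begin{aligned}
\mathcal S={}&-\varphi\Delta w-\eta\cdot\nabla\Delta w+[\gamma]|\zeta|^2+\frac{(n+2)\beta_2[\beta]}{2\beta_1+n\beta_2}|\mathring\nabla^2w|^2+\frac{[\beta]}{n\beta_1\beta_2}(\varphi-\beta_2\Delta w)^2\\
&+\tfrac13\operatorname{Ric}(\eta,2\nabla w+\zeta)-\tfrac16\mathrm{Sc}\,(\varphi w+\eta\cdot\zeta).
\end{aligned}
$$
For $n\ge3$,
$$\mathcal N=\frac1{(n^2-4)\beta_2}\Big(2\varphi^2-\frac{2\lambda}n|\eta|^2+\frac{2(n-4)\operatorname{Ric}(\eta,\eta)+n\,\mathrm{Sc}\,|\eta|^2}{6n}\Big).$$
For $n=2$, the function $h$ is $C^2$ near $(q,q)$ and
$$\mathcal N=\frac{\varphi^2}{8\beta_2}(1-4\log\varepsilon)+\frac{|\eta|^2}{48\beta_2}\big(\mathrm{Sc}+9\lambda+12\lambda\log\varepsilon\big)+\pi(\varphi+\eta\cdot\nabla_x)(\varphi+\eta\cdot\nabla_y)h(q,q).$$

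*Proof.* We use (4.4) with $F_0=\chi_B(\varphi,\eta)$. The identification of $\Gamma^{(1)}$ above also holds for $n=2$, so $\varrho_\varepsilon=\varepsilon\varrho+O(\varepsilon^2|\log\varepsilon|)$. In $B$ we have $\Gamma^{(1)}F_0=(\eta\cdot x,-\varphi x)/(n\beta_2)$, and hence
$$\varrho=\Big(\zeta\cdot x,\ \ \mathring\nabla^2w\,x+\frac{\varphi-\beta_2\Delta w}{n\beta_2}\,x\Big).$$
The three pieces are orthogonal eigenvectors of $\chi_B\Pi$, with eigenvalues $0$, $2/(n+2)$ and $1$. For the second piece, match the harmonic polynomial $\mathring\nabla^2w\,x\cdot x$ with its Kelvin transform. For the third, note that $\chi_Bx$ is a gradient. Since $\int_Bx^ix^j=\delta_{ij}|B|/(n+2)$, the term $\langle\mathcal M_0^{-1}\varrho,\varrho\rangle$ gives the third, fourth and fifth terms of $\mathcal S$.

In normal coordinates, $\partial_i\partial_j\partial_jw=-\partial_i\Delta w+\frac23\operatorname{Ric}_{ij}\partial_jw$ at $q$. So $2\langle F_0,Y_2\rangle$ and the first integral in (4.2) give the other terms of $\mathcal S$.

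It remains to show that $|B|\mathcal N$ is the coefficient of $\varepsilon^2$ in $\langle\Gamma_\varepsilon F_0,F_0\rangle$. For $n\ge3$, rotational symmetry gives
$$\langle\Gamma^{(2)}F_0,F_0\rangle=\frac1{\beta_2}\Big(\varphi^2-\frac\lambda n|\eta|^2\Big)\int_BE_0*\chi_B,\qquad\int_BE_0*\chi_B=\frac{2|B|}{n^2-4}.$$
Subtracting the second term of (4.3) with $\ell=1$ proves the claim.

Let $n=2$. Then $a_0=1+\mathrm{Sc}\,r^2/24+O(r^3)$ and $a_1=\mathrm{Sc}/6-\lambda+O(r)$. By (2.6),
$$V=-\frac1{2\pi}\Big(1+\frac{\lambda r^2}4\Big)+O(r^3),$$
with a smooth remainder. Since $\mathcal G-G/\beta_2$ is smooth near $(q,q)$ by Lemma 2.3, $h$ is $C^2$ there. The divergence theorem gives
$$\langle\Gamma_\varepsilon F_0,F_0\rangle=\iint\mathcal G(\varepsilon x,\varepsilon y)\,d\Lambda(x)\,d\Lambda(y),\qquad d\Lambda=\varepsilon\varphi\,dx|_B+(\eta\cdot x)\,ds|_{\partial B}.$$
The part $h$ contributes $\varepsilon^2\pi^2(\varphi+\eta\cdot\nabla_x)(\varphi+\eta\cdot\nabla_y)h(q,q)+o(\varepsilon^2)$.

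In the singular part, the mixed terms vanish by parity up to $O(\varepsilon^3|\log\varepsilon|)$. The $\varphi^2$ term follows from $\iint_{B\times B}\log|x-y|=-\pi^2/4$. For $x,y\in\partial B$ at angle $\psi$,
$$\log r_\varepsilon=\log|x-y|-\frac{\mathrm{Sc}}{24}\varepsilon^2(1+\cos\psi)+O(\varepsilon^3).$$
Using $|x-y|^2=2-2\cos\psi$ and $\log|x-y|=-\sum_{j\ge1}j^{-1}\cos j\psi$, we find that the boundary term is
$$\frac{\pi|\eta|^2}{\beta_2}\Big(\frac12+\frac{\varepsilon^2}{48}\big(\mathrm{Sc}+9\lambda+12\lambda\log\varepsilon\big)\Big)+o(\varepsilon^2).$$
This gives $\mathcal N$. Finally, $\mathcal T_\varepsilon$ is a smooth function of $(\varepsilon,\varepsilon^2\log\varepsilon)$, so the error $o(\varepsilon^2)$ is in fact $O(\varepsilon^3|\log\varepsilon|)$. ∎

Combining Theorem 4.3 with (4.1) shows that logarithms do occur on surfaces.

**Corollary 4.4.** Let $n=2$, $k=0$, $\omega=B$ and $\alpha_2=0$, and let $f_1,f_2$ be constant. Then $\mathcal E(\varepsilon)$ has no term of order $\varepsilon^3$, and the coefficient of $\varepsilon^4\log\varepsilon$ is
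$$\frac{\pi[\gamma]}{2\beta_2}\big([\gamma]u_0-f_1+f_2\big)p_0-\pi\Big(\frac{\beta_1-\beta_2}{\beta_1+\beta_2}\Big)^2\big(\gamma_2\nabla u_0\cdot\nabla p_0+\alpha_1|\nabla u_0|^2\big),$$
evaluated at $q$.

## Conclusion

The formula of [13] is the first term of an expansion that exists for differential forms of every degree and converges for analytic data. Its error bounds are uniform in the inclusion shape and for all conductivities $\beta_1\ge\beta_*$. Curvature first appears explicitly at order $\varepsilon^{n+2}$. We computed this term for all forms when $n\ge3$ and for the scalar problem on surfaces. Nonlinear state equations are not covered, and by Remark 3.4 the insulating limit needs a different statement.
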